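# Sparse high-dimensional reconstruction in product bases: tractability based on geometric means

Claude

*Autonomous unpublished manuscript*

We fix finitely many linearly independent continuous functions on a compact set and study the cost of identifying an $s$-term combination of their $d$-fold products from perturbed samples. The non-zero coefficients have modulus at least one, and the cost bounds both the number of samples and the inverse noise level. We show that this cost is exponential in $d$ if and only if there is no probability measure for which all the univariate functions have geometric mean at least one. If such a measure exists, a dimension incremental method has cost $d^{\mathcal O(\log s)}$. If the functions are moreover linearly independent on its support, the method requires only $d\,s^{\mathcal O(1)}\log^2 d$ samples and arithmetic operations. For finite domains, and for functions bounded by one, this last condition is also necessary for any algorithm to have polynomial cost. All exponents depend on the univariate system. The main tool is a dimension-free small ball inequality for sparse expansions, which requires neither orthogonality nor a uniform bound on the product basis.

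*Keywords and phrases*: sparse fast Fourier transform, dimension incremental method, product bases, small ball probability, tractability.

*AMS Mathematics Subject Classification*: 65T40, 65Y20, 41A63, 60E15.

## 1 Introduction

Let $D$ be a compact metric space and let $\phi_a\colon D\to\mathbb C$, $a\in\mathcal A:=\{1,\dots,N\}$, $N\ge2$, be linearly independent continuous functions. We study expansions

$$p(x)=\sum_{k\in\mathcal A^d}\hat p_k\,\phi_k(x),\qquad \phi_k(x):=\prod_{j=1}^d\phi_{k_j}(x_j),\quad x\in D^d, \tag{1.1}$$

whose support $\operatorname{supp}\hat p:=\{k:\hat p_k\ne0\}$ is unknown and has at most $s$ elements, called *terms*. Throughout, $c$ and $C$ denote positive constants that depend only on the univariate system and may change from line to line.

Let $n(d,s)$ be the smallest $n$ for which some algorithm solves the following task. It has black box access to a function $f$ with $\sup|f-p|\le1/n$, where $p$ has at most $s$ terms and all its non-zero coefficients have modulus at least one. It takes at most $n$ samples and must return $\operatorname{supp}\hat p$ with probability at least $2/3$. The algorithm may be adaptive and randomized, and its running time is not restricted. The normalization of the $\phi_a$ is part of the problem, since it fixes the size of a coefficient relative to the noise.

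For trigonometric polynomials, Potts and Volkmer [17] build the support one component at a time, as in Zippel's interpolation [22]. The variables that have not yet been treated are frozen at a random *anchor*. The method succeeds because a trigonometric polynomial is not too small at a random point with positive probability, see [17, Lemma 2.4]. Later variants reduce the dependence on $s$, cf. [13, 10].

Much less is known for other bases. For an orthonormal system bounded by $K$, the standard estimates of compressed sensing [9] contain the factor $K^{2d}$, which is $2^d$ for Chebyshev polynomials. Weights or lower sets remove this factor at the price of restricting the support [1, 4]. Dimension incremental algorithms for bounded orthonormal product bases were developed in [5, 6, 12], which are the closest predecessors of this paper. They also treat functions that are not sparse. However, their guarantees depend on $\max_k\|\phi_k\|_\infty$, which is exponential in $d$ unless $K=1$ or the number of active variables is restricted. We are not aware of a result that decides for which bases such growth is unavoidable.

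We show that the deciding quantity is the geometric mean. A Borel probability measure $\pi$ on $D$ is called *admissible* if

$$\int_D\log|\phi_a|\,\mathrm d\pi\ge0\qquad\text{for all }a\in\mathcal A, \tag{1.2}$$

and *separating* if the $\phi_a$ are linearly independent in $L^2(\pi)$. Every system belongs to exactly one of three cases.

1. *Some admissible measure is separating.* Then $n(d,s)\le d\,(2s)^C\log^2(2d)$, and the dimension incremental method attains this bound in samples and in arithmetic operations (Corollary 2.9).
2. *Admissible measures exist, but none is separating.* Then the same method gives $n(d,s)\le(2d)^{C\log(2s)}$ (Theorem 2.11). If $D$ is finite or all $|\phi_a|\le1$, then $n(d,s)$ has no polynomial bound. If $D$ is finite, or the $\phi_a$ are real-analytic on an interval and bounded by one, then $n(d,s)=d^{\Theta(\log s)}$ for $d\ge C$ and $N\le s\le N^{d^{1/4}}$ (Theorem 2.14).
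3. *No measure is admissible.* Then $n(d,s)=\mathrm e^{\Theta(d)}$, already for $s=1$ (Theorem 2.13).

Hence, with suitable anchors, the dimension incremental method avoids the curse of dimensions whenever any algorithm does. For finite domains and for systems bounded by one, it runs in polynomial time whenever any algorithm has polynomial cost.

The main step is Theorem 2.4. In the first case, it states that $|p|\ge(2s)^{-C}\|\hat p\|_\infty$ with probability at least $(2s)^{-C}$, in every dimension. Its proof borrows from population recovery. Isolating terms by a few coordinates is due to Wigderson and Yehudayoff [21], norm inequalities for sparse functions were obtained in [14, 8], and the complex analytic argument in Lemma 2.5 follows [3, 15]. Norm inequalities do not suffice here, because the norm of $\phi_k$ may be carried by an exponentially small set. Lemmas 2.6 and 2.7 overcome this difficulty. Our lower bounds are related in spirit to those for rank one tensors [16] and for sparse polynomials over finite fields [7].

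The paper is organized as follows. Section 2.1 collects facts on sampling sets. Section 2.2 contains the method, the small ball inequality and the polynomial bound. Section 2.3 treats admissible measures that need not be separating, and Section 2.4 gives the lower bounds. In Section 3 we classify some standard bases, and Section 4 summarizes the results.

## 2 Reconstruction of sparse expansions

### 2.1 Sampling sets for known index sets

Let $0<\tau\le1$. A finitely supported probability measure $\nu$ on $D$ is called *$\tau$-detecting* for $(d,s)$ if

$$\nu^t\big(|q|\ge\tau\|\hat q\|_\infty\big)\ge\tau \tag{2.1}$$

for every expansion $q$ in $t\le d$ variables with at most $Ns$ terms.

**Lemma 2.1.** *Let $\nu$ be $\tau$-detecting, $t\le d$, $K\subset\mathcal A^t$, $|K|\le Ns$ and $0<\delta<1$. Draw $x^1,\dots,x^m$ independently from $\nu^t$, where $m\ge C\tau^{-1}(s\log(2/\tau)+\log(2/\delta))$. With probability at least $1-\delta$, all $q$ with $\operatorname{supp}\hat q\subset K$ satisfy*

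$$\max_{i\le m}|q(x^i)|\ge\tfrac\tau2\|\hat q\|_\infty. \tag{2.2}$$

*Proof.* Let $\|\hat q\|_\infty=1$. By (2.1), one of the four sets $\{\operatorname{Re}(\mathrm i^lq)\ge\tau/2\}$ has measure at least $\tau/4$. These sets are preimages of half-spaces in $\mathbb R^{2|K|}$ and form a family of VC dimension $v\le2|K|+1$. By the $\varepsilon$-net theorem [11, 2], $C\varepsilon^{-1}(v\log(2/\varepsilon)+\log(2/\delta))$ independent points meet all members of measure at least $\varepsilon$ with probability at least $1-\delta$. ∎

**Lemma 2.2.** *For every admissible measure there is a finitely supported admissible measure, which is separating if the given one is.*

*Proof.* Richter's theorem [19] states that the integrals of finitely many integrable functions are reproduced by a finitely supported probability measure. Apply it to $\log|\phi_a|$ and $\phi_a\overline{\phi_b}$ on the set where no $\phi_a$ vanishes, which has full measure. ∎

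**Lemma 2.3.** *Fix a finite set $E\subset D$ on which the $\phi_a$ are linearly independent. Let $J\subset\{1,\dots,d\}$ and $B_j\subset\mathcal A$ for $j\in J$. Let $p'$ be the sum of those terms of $p$ with $k_j\in B_j$ for all $j\in J$. For every $x\in D^d$ there is a point $y$ with $y_J\in E^J$, $y_{J^c}=x_{J^c}$ and $|p(y)|\ge C^{-|J|}|p'(x)|$.*

*Proof.* In one variable, each coefficient is a fixed linear combination of the values on $E$. Thus a partial sum evaluated at $x_j$ is such a combination, with weights of total modulus at most $C$. Apply this in each variable $j\in J$. ∎

### 2.2 Dimension incremental reconstruction

#### 2.2.1 The method

We write $x=(x_{\le t},x_{>t})$ and denote the projection to the first $t$ components by $\mathcal P_t$. For $k\in\mathcal A^t$, the coefficient of $\phi_k$ in $p(\circ,y)$ is the *projected coefficient*

$$\tilde p_k(y):=\sum_{l\in\mathcal A^{d-t}}\hat p_{(k,l)}\,\phi_l(y). \tag{2.3}$$

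We follow the scheme of [17], with least squares in place of the rank-1 lattice FFT, cf. [12]. The essential choice is the distribution $\nu$ of the nodes and anchors.

**Algorithm 1.** Input: the black box $f$, the sparsity $s$, a measure $\nu$, a threshold $\tau$ and a number $m$.

1. Draw $x^1,\dots,x^m$ independently from $\nu^d$. Let $I^{(0)}$ consist of the empty index.
2. For $t=1,\dots,d$:
   - (a) Form the candidate set $K_t:=I^{(t-1)}\times\mathcal A$.
   - (b) Sample $f(x^i_{\le t},x^j_{>t})$ for $i,j=1,\dots,m$.
   - (c) For each $j$, compute the coefficients $b_{k,j}$ that minimize
   $$\sum_{i=1}^m\Big|f(x^i_{\le t},x^j_{>t})-\sum_{k\in K_t}b_{k,j}\,\phi_k(x^i_{\le t})\Big|^2.$$
   - (d) Set $I^{(t)}:=\{k\in K_t:\max_j|b_{k,j}|\ge\tau/2\}$. Stop with failure if $|I^{(t)}|>s$ or the minimizer in (c) is not unique.
3. Return $I^{(d)}$ and the coefficients $b_{k,1}$, $k\in I^{(d)}$.

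#### 2.2.2 Probability of a successful detection

The algorithm finds a prefix $k$ if the sparse expansion (2.3) is large at one of the anchors. This is provided by the following theorem.

**Theorem 2.4.** *Let $\pi$ be finitely supported, admissible and separating. There is a constant $C$, depending only on the system and on $\pi$, such that for all $d$ and $s$ and every $p$ with at most $s$ terms,*

$$\pi^d\big(|p|\ge(2s)^{-C}\|\hat p\|_\infty\big)\ge(2s)^{-C}.$$

We first fix some notation. Let $P$ be the support of $\pi$. The $\phi_a$ have no zeros on $P$ and are linearly independent there. Dividing each $\phi_a$ by its geometric mean does not decrease the modulus of any coefficient of $p$. We may therefore assume that

$$g_a:=\log|\phi_a|\quad\text{satisfies}\quad\int g_a\,\mathrm d\pi=0.$$

Choose $\kappa\ge1$ such that $|g_a|\le\kappa$ and $|g_a-g_b|\le\kappa$ on $P$ for all $a,b$. Put $L:=\lceil\log_2(2s)\rceil$, so that $2s\le\mathrm e^L$.

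We write $a\sim b$ if $g_a=g_b$ on $P$, and $[a]$ for the class of $a$. With $\Delta(k,h):=|\{j:k_j\not\sim h_j\}|$ we have

$$\mathrm e^{-\kappa\Delta(k,h)}\le|\phi_k/\phi_h|\le\mathrm e^{\kappa\Delta(k,h)}\qquad\text{on }P^d. \tag{2.4}$$

A product $\mu=\mu_1\otimes\dots\otimes\mu_d$ of probability measures on $P$ is called *balanced* if $\mu_j\ge\pi/2$ for all $j$.

The plan is as follows. Three lemmas show that, with probability at least $\mathrm e^{-CL}$, cancellation among terms within distance $W\ge L$ costs at most a factor $\mathrm e^{C\sqrt{WL}}$. A random walk with $W$ steps exceeds its mean by an amount of order $\sqrt{WL}$ with probability $\mathrm e^{-\mathcal O(L)}$. So the fluctuations of $\log|\phi_h|$ can compensate for this loss.

**Lemma 2.5.** *There is a constant $C_0$ with the following property. If $\mu$ is balanced, $h\in\mathcal A^d$, and $p$ has at most $s$ terms, all with $\Delta(k,h)\le3L$, then*

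$$\mu\big(|p|\ge\mathrm e^{-C_0L}\|\hat p\|_\infty|\phi_h|\big)\ge\mathrm e^{-C_0L}.$$

*Proof.* Let $G_j$ be the Gram matrix in $L^2(\mu_j)$ of the functions $\phi_a/\phi_{h_j}$, each scaled to norm one. By compactness there is $\rho\in(0,1)$, independent of $j$, $h$ and $\mu$, such that $G_j\succeq(1-\rho)\mathrm{Id}$. Hence $G_j':=(G_j-(1-\rho)\mathrm{Id})/\rho$ is positive semidefinite with unit diagonal.

The normalized Gram matrix of the functions $\phi_k/\phi_h$, $k\in\operatorname{supp}\hat p$, is the entrywise product $G=G'\circ B$. Here $G'$ is a principal submatrix of $\bigotimes_jG_j'$, and $B=(\rho^{\operatorname{dist}(k,l)})_{k,l}$ with the Hamming distance $\operatorname{dist}$. Since $G-\lambda\,\mathrm{Id}=G'\circ(B-\lambda\,\mathrm{Id})$, Schur's product theorem gives $\lambda_{\min}(G)\ge\lambda_{\min}(B)$.

For a unit vector $b$, consider the polynomial

$$F(z):=\sum_{k,l}\overline{b_k}\,b_l\,z^{\operatorname{dist}(k,l)}.$$

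We have $F(0)=1$ and $|F|\le s$ on the closed unit disc. For $z\in[0,1]$, let the random set $J_z$ contain each coordinate independently with probability $1-z$. Then $F(z)=\mathbb E\,S(J_z)$, where

$$S(J):=\sum_{u\in\mathcal A^J}\Big|\sum_{k:\,k_J=u}b_k\Big|^2.$$

The Cauchy–Schwarz inequality gives $S(J')\le s\,S(J)$ for $J'\subset J$. Therefore $0\le F(z)\le sF(\rho)$ on $[\rho,1]$.

Let $\omega>0$ be the harmonic measure at $0$ of $[\rho,1]$ in the disc slit along this segment. The two constants theorem [18] yields $1\le(sF(\rho))^\omega s^{1-\omega}$. Thus $\lambda_{\min}(B)\ge s^{-1/\omega}$.

Now let $\|\hat p\|_\infty=1$ and $Y:=|p/\phi_h|^2$. By the eigenvalue bound and (2.4),

$$\mathbb E\,Y\ge s^{-1/\omega}\mathrm e^{-6\kappa L},\qquad Y\le s^2\mathrm e^{6\kappa L}.$$

The assertion follows from $\mu(Y\ge\mathbb E\,Y/2)\ge\mathbb E\,Y/(2\max Y)$. ∎

For $\beta>0$, we say that *property* $(\mathrm S_\beta)$ holds if there is a constant $C$ such that

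$$\mu\big(|p|\ge\mathrm e^{-CR^\beta L}\,|\hat p_h\phi_h|\big)\ge\mathrm e^{-CL} \tag{2.5}$$

for all $d$, $s$ and $R\ge1$, all balanced $\mu$, all $h\in\mathcal A^d$, and all $p$ with at most $s$ terms, each satisfying $\Delta(k,h)\le RL$. Note that the right-hand side does not depend on $R$.

**Lemma 2.6.** *Property $(\mathrm S_4)$ holds.*

*Proof.* Let $\|\hat p\|_\infty=1$ and $I:=\operatorname{supp}\hat p$. To each $k\in I$ we assign the set

$$T(k):=\{(j,[k_j]):k_j\not\sim h_j\}.$$

Then $|T(k)|\le RL$ and $\Delta(k,l)\le|T(k)\setminus T(l)|+|T(l)\setminus T(k)|$.

A *condition* on $k$ has the form $e\in T(k)$ or $e\notin T(k)$ for a pair $e=(j,[a])$. It restricts one component of $k$ to a subset of $\mathcal A$. For a set $Q$ of conditions, let $I_Q$ be the set of terms that satisfy all of them. Put

$$M:=(C_0+2\kappa+1)RL,\qquad\gamma:=\frac L{50R^3},$$

and choose $Q$ and $k\in I_Q$ that maximize

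$$\Psi(Q,k):=\frac\gamma M\log|\hat p_k|+\frac\gamma L|T(k)|-\log|I_Q|-\frac{|Q|}4.$$

Taking $Q=\emptyset$ and a largest coefficient shows that the maximum is at least $-L$. The second summand is at most $\gamma R\le L$, and the others are non-positive. Hence

$$|Q|\le8L,\qquad\log|\hat p_k|\ge-2LM/\gamma\ge-CR^4L. \tag{2.6}$$

Call $l\in I_Q$ *large* if $|\hat p_l|\ge\mathrm e^{-M}|\hat p_k|$. For large $l$, the inequality $\Psi(Q,l)\le\Psi(Q,k)$ gives

$$|T(l)|\le|T(k)|+L. \tag{2.7}$$

If a large $l$ satisfies a further set $Q'$ of conditions, then $\Psi(Q\cup Q',l)\le\Psi(Q,k)$ gives

$$|I_{Q\cup Q'}|\ge\mathrm e^{-2\gamma R-|Q'|/4}\,|I_Q|. \tag{2.8}$$

Suppose that the sets $T(l)$ of the large terms shatter a set $Y$. The $2^{|Y|}$ possible intersections with $Y$ define disjoint subsets of $I_Q$, each of which satisfies (2.8) with $|Q'|=|Y|$. Thus $(\log2-\frac14)|Y|\le2\gamma R$, and so

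$$|Y|\le v:=5\gamma R=\frac L{10R^2}.$$

By the Sauer–Shelah lemma [20], the number of distinct sets $T(k)\setminus T(l)$ with $l$ large is at most

$$\sum_{i\le v}\binom{|T(k)|}i\le\Big(\frac{\mathrm eRL}v\Big)^v=(10\mathrm eR^3)^{L/(10R^2)}<\mathrm e^{L/R}.$$

A sample of $L$ independent uniform elements of $T(k)$ misses a given subset of size at least $L$ with probability at most $\mathrm e^{-L/R}$. Consequently, some $X\subset T(k)$ with $|X|\le L$ meets all of these sets that have size at least $L$. If $T(k)$ is empty, we take $X=\emptyset$.

Let $p'$ be the sum of the terms $l\in I_Q$ with $X\subset T(l)$. It contains the term $k$. Each large term of $p'$ has $|T(k)\setminus T(l)|<L$. By (2.7), it also has $|T(l)\setminus T(k)|<2L$, so that $\Delta(l,k)\le3L$.

Apply Lemma 2.5 with center $k$. With probability at least $\mathrm e^{-C_0L}$, the sum of the large terms of $p'$ has modulus at least $\mathrm e^{-C_0L}|\hat p_k\phi_k|$. By (2.4), the other terms of $p'$ contribute at most

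$$s\,\mathrm e^{-M+2\kappa RL}|\hat p_k\phi_k|\le\tfrac12\mathrm e^{-C_0L}|\hat p_k\phi_k|.$$

Together with (2.4) and (2.6), this gives $\mu(|p'|\ge\mathrm e^{-CR^4L}|\phi_h|)\ge\mathrm e^{-C_0L}$.

Finally, $p'$ arises from $p$ by restricting a set $J$ of at most $9L$ components. For each $x$ in the last event, Lemma 2.3 with $E=P$ provides a point $y$ with $y_{J^c}=x_{J^c}$ and

$$|p(y)/\phi_h(y)|\ge\mathrm e^{-CL}\,|p'(x)/\phi_h(x)|.$$

Since $J$ does not depend on $x$ and each point of $P^J$ has probability at least $\mathrm e^{-CL}$, we obtain (2.5). ∎

**Lemma 2.7.** *Property $(\mathrm S_\beta)$ implies $(\mathrm S_{\beta/2})$. In particular, $(\mathrm S_{1/2})$ holds.*

*Proof.* Put $r:=\sqrt R$ and let $J$ contain each coordinate independently with probability $1/r$. For each term $k$, the number $\Delta(k_J,h_J)$ is binomial with mean $\Delta(k,h)/r\le rL$. It exceeds $4rL$ with probability at most $\mathrm e^{(\mathrm e-5)rL}\le\mathrm e^{-2L}$. If $\Delta(k,h)>2rL$, it vanishes with probability at most $\mathrm e^{-2L}$.

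Since $2s\,\mathrm e^{-2L}<1$, we can fix $J$ such that all terms satisfy $\Delta(k_J,h_J)\le4rL$, and all terms with $k_J=h_J$ satisfy $\Delta(k,h)\le2rL$.

Write $p(x)=\sum_uq_u(x_{J^c})\,\phi_u(x_J)$. Property $(\mathrm S_\beta)$ with $4r$ in place of $R$ shows that

$$|q_{h_J}(x_{J^c})|\ge\mathrm e^{-C(4r)^\beta L}\,|\hat p_h\,\phi_{h_{J^c}}(x_{J^c})|$$

with probability at least $\mathrm e^{-CL}$. For each such $x_{J^c}$, apply $(\mathrm S_\beta)$ again, now to the expansion $x_J\mapsto p(x)$, whose coefficient at $h_J$ is $q_{h_J}(x_{J^c})$. Altogether, $|p|\ge\mathrm e^{-2C(4r)^\beta L}|\hat p_h\phi_h|$ with probability at least $\mathrm e^{-2CL}$. ∎

*Proof of Theorem 2.4.* Let $\|\hat p\|_\infty=1$ and let $C_1$ be the constant in $(\mathrm S_{1/2})$. Let $\sigma^2$ be the smallest non-zero value of $\int g_a^2\,\mathrm d\pi$, and $\sigma:=1$ if there is none. Put

$$B:=6+4\kappa^2/\sigma^2,\qquad H:=\kappa\sqrt{2(C_1+2)},\qquad A:=2C_1B+2H.$$

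Let $w(k)$ be the number of $j$ for which $g_{k_j}$ does not vanish identically on $P$, and define

$$\lambda(k):=\sqrt{L\,(w(k)+L)}\ge L.$$

Choose a term $h$ that maximizes $\log|\hat p_k|+A\lambda(k)$, and write $w:=w(h)$, $\lambda:=\lambda(h)$. Then $|\hat p_h|\ge\mathrm e^{-A\lambda}$.

*Choice of the measure.* If $\sigma^2w\ge4\kappa A\lambda$, set $\theta:=2A\lambda/(\sigma^2w)$ and $m:=2A\lambda$. In this case $\theta\le1/(2\kappa)$ and $w\ge L$, so $\theta^2w\le8A^2L/\sigma^4$. Otherwise set $\theta:=m:=0$. Then $\lambda^2=L(w+L)\le CL\lambda$, so $\lambda\le CL$. In both cases,

$$\theta^2w\le CL,\qquad m-2A\lambda\ge-CL. \tag{2.9}$$

The probability measures $\mu_j:=(1+\theta g_{h_j})\pi$ define a balanced measure $\mu$. From $\mathbb E_\mu\log|\phi_k|=\theta\sum_j\int g_{k_j}g_{h_j}\,\mathrm d\pi$ we obtain

$$\mathbb E_\mu\log|\phi_h|\ge m,\qquad\mathbb E_\mu\log|\phi_k|\le2A\lambda\kappa^2/\sigma^2\quad\text{for all }k.$$

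By Hoeffding's inequality, all terms satisfy

$$\big|\log|\phi_k|-\mathbb E_\mu\log|\phi_k|\big|\le H\lambda(k), \tag{2.10}$$

except with probability at most $2s\,\mathrm e^{-(C_1+2)L}\le\frac12\mathrm e^{-C_1L}$.

*Terms with $\lambda(k)\le B\lambda$.* Let $p_1$ be their sum. They satisfy

$$\Delta(k,h)\le w(k)+w\le(2B\lambda/L)^2L.$$

By $(\mathrm S_{1/2})$, there is an event $\mathcal E$ with $\mu(\mathcal E)\ge\frac12\mathrm e^{-C_1L}$ on which (2.10) holds and

$$|p_1|\ge\mathrm e^{-2C_1B\lambda}|\hat p_h\phi_h|\ge|\hat p_h|\,\mathrm e^{m-A\lambda}.$$

*Terms with $\lambda(k)>B\lambda$.* We use the choice of $h$ and $H\le A/2$. On $\mathcal E$, each of these terms satisfies

$$\log|\hat p_k\phi_k|\le\log|\hat p_h|+A\lambda+2A\lambda\kappa^2/\sigma^2-\tfrac A2\lambda(k)\le\log|\hat p_h|-2A\lambda.$$

Since $A\lambda\ge L$, their sum has modulus at most $\frac12|\hat p_h|\mathrm e^{-A\lambda}$. By (2.9), it follows that $|p|\ge\frac12\mathrm e^{m-2A\lambda}\ge\mathrm e^{-CL}$ on $\mathcal E$.

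*Return to $\pi$.* The Cauchy–Schwarz inequality gives

$$\mu(\mathcal E)^2\le\pi^d(\mathcal E)\prod_j\Big(1+\theta^2\!\int g_{h_j}^2\,\mathrm d\pi\Big)\le\pi^d(\mathcal E)\,\mathrm e^{\kappa^2\theta^2w}.$$

Hence $\pi^d(\mathcal E)\ge\mathrm e^{-CL}$ by (2.9). As $L\le2\log_2(2s)$, the proof is complete. ∎

#### 2.2.3 Samples and arithmetic operations

We count operations in exact arithmetic and exclude the work of the black box. The finitely many values of the $\phi_a$ on the support of $\nu$ are regarded as given.

**Theorem 2.8.** *Let $\nu$ be $\tau$-detecting for $(d,s)$, let $0<\delta<1$, and put*

$$m:=\big\lceil C\tau^{-1}\big(s\log(2/\tau)+\log(2d/\delta)\big)\big\rceil$$

*with a sufficiently large constant $C$. Suppose that $p$ has at most $s$ terms, that its non-zero coefficients have modulus at least one, and that $\sup|f-p|\le\varepsilon\le\tau^2/(6\sqrt m)$. With probability at least $1-\delta$, Algorithm 1 returns $\operatorname{supp}\hat p$ and each coefficient up to an error of $2\sqrt m\,\varepsilon/\tau$. It uses at most $dm^2$ samples and $\mathcal O(dsm^2)$ arithmetic operations.*

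*Proof.* The sets $\mathcal P_{t-1}(\operatorname{supp}\hat p)\times\mathcal A$, read as $\mathcal A$ for $t=1$, do not depend on the nodes. By Lemma 2.1, inequality (2.2) holds for all of them with probability at least $1-\delta/2$.

For $k\in\mathcal P_t(\operatorname{supp}\hat p)$, the expansion (2.3) has a coefficient of modulus at least one. By (2.1), we have $\max_j|\tilde p_k(x^j_{>t})|\ge\tau$ for all such $t$ and $k$, except with probability at most $ds\,\mathrm e^{-\tau m}\le\delta/2$.

Assume that both events occur and that the first $t-1$ steps are correct. Then $p(\circ,x^j_{>t})$ is supported on $K_t$. At the nodes, the error of the least squares fit is an orthogonal projection of the noise vector, so its Euclidean norm is at most $\sqrt m\,\varepsilon$. By (2.2), the fit is unique and

$$|b_{k,j}-\tilde p_k(x^j_{>t})|\le2\sqrt m\,\varepsilon/\tau\le\tau/3.$$

Step 2d therefore yields $I^{(t)}=\mathcal P_t(\operatorname{supp}\hat p)$. For $t=d$, the same estimate bounds the error of the coefficients.

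Each step updates a matrix with $m$ rows and at most $Ns$ columns and solves for $m$ right-hand sides. This takes $\mathcal O(sm^2)$ operations. ∎

**Corollary 2.9.** *If a separating admissible measure exists, then*

$$n(d,s)\le d\,(2s)^C\log^2(2d),$$

*and Algorithm 1 solves the task within this number of arithmetic operations.*

*Proof.* By Lemma 2.2 and Theorem 2.4, one fixed measure is $(2Ns)^{-C}$-detecting for all $(d,s)$. Apply Theorem 2.8 with $\delta=1/3$. ∎

Stability itself requires no lower bound on the coefficients.

**Corollary 2.10.** *If a separating admissible measure exists, then there is a set $\mathcal X\subset D^d$ of at most $d\,(2s)^C$ nodes such that any two expansions $p,q$ with at most $s$ terms satisfy*

$$\|\hat p-\hat q\|_\infty\le(2s)^C\max_{x\in\mathcal X}|p(x)-q(x)|.$$

*Proof.* Apply Lemma 2.1 with $\delta=\frac12N^{-2sd}$ to all non-empty index sets of size at most $2s$. ∎

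### 2.3 Reconstruction without a separating measure

If $\pi$ is not separating, we move a few coordinates of each anchor away from its support.

**Theorem 2.11.** *If an admissible measure exists, then $n(d,s)\le(2d)^{C\log(2s)}$, and Algorithm 1 solves the task within this number of arithmetic operations.*

*Proof.* Let $\pi$ be finitely supported and admissible. Let $\pi_E$ be the uniform measure on a set $E$ of $N$ points on which the $\phi_a$ are linearly independent. Put

$$\nu:=\Big(1-\frac1{2d}\Big)\pi+\frac1{2d}\,\pi_E.$$

Let $q$ have $t\le d$ variables and at most $S:=Ns$ terms, and let $\|\hat q\|_\infty=|\hat q_h|=1$. By Theorem 2.8, it suffices to prove (2.1) with $\tau=(2d)^{-C\log S}$.

Under $\pi^t$, the variable $Y:=\log|\phi_h|-\mathbb E\log|\phi_h|$ is a sum of independent centered variables from a fixed finite family. Hence $\mathbb E\,Y^4\le C(\mathbb E\,Y^2)^2$. Hölder's inequality gives $\mathbb E\,Y_+=\frac12\mathbb E|Y|\ge c\,(\mathbb E\,Y^2)^{1/2}$, and thus $\pi^t(Y\ge0)\ge c$. By (1.2), we have $|\phi_h(x)|\ge1$ with probability at least $c$. Fix such an $x$ and put $a_k:=|\hat q_k\phi_k(x)|$.

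For a term $k$ and a set $J$ of coordinates, let $I(J,k)$ be the set of terms $l$ with $l_J=k_J$. Among the pairs with $|I(J,k)|\le2^{-|J|}S$, choose one that maximizes $a_k(4dN)^{|J|}$. Then

$$|J|\le\log_2S,\qquad a_k\ge(4dN)^{-\log_2S}.$$

Given $l\in I(J,k)$, add coordinates to $J$ one at a time, as long as this at least halves the number of terms that agree with $l$. Suppose that this stops after $u(l)$ steps. Then $l$ is the componentwise strict majority of the remaining terms, so it is determined by the $u(l)$ added pairs $(j,l_j)$. Hence at most $(dN)^u$ terms have $u(l)=u$.

Maximality gives $a_l\le(4dN)^{-u(l)}a_k$. So $k$ is the unique term with $u=0$, and the other terms of $I(J,k)$ have total modulus at most $a_k\sum_{u\ge1}4^{-u}=a_k/3$. By Lemma 2.3, there is $y$ with $y_J\in E^J$, $y_{J^c}=x_{J^c}$ and

$$|q(y)|\ge\tfrac23C^{-|J|}a_k\ge(2d)^{-C\log S}.$$

A point with distribution $\nu^t$ is obtained from $x\sim\pi^t$ by redrawing each coordinate from $\pi_E$ independently with probability $1/(2d)$. This produces $y$ with probability at least $\frac12(2dN)^{-|J|}$, which proves (2.1). ∎

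### 2.4 Lower bounds for arbitrary algorithms

**Lemma 2.12.** *Let $p\ne0$ be drawn at random from finitely many expansions with at most $s$ terms whose non-zero coefficients have modulus at least one. If $\mathbb P(|p(x)|>\eta)\le\eta$ for every $x\in D^d$, then $n(d,s)\ge1/(3\eta)$.*

*Proof.* Suppose that an algorithm solves the task with $n<1/(3\eta)$. The function $f:=p\,\mathbf 1_{\{|p|>\eta\}}$ is a valid input for $p$. Run the algorithm on $f$ and on the zero function with the same random choices. The nodes of the second run are independent of $p$, so $f$ vanishes at all of them with probability greater than $2/3$. The second run returns $\emptyset$ with probability at least $2/3$. Hence the first run returns $\emptyset$ with probability greater than $1/3$, a contradiction. ∎

**Theorem 2.13.** *If no measure is admissible, then $\mathrm e^{cd}\le n(d,s)\le\mathrm e^{Cd}$ for all $s\ge1$ and $d\ge C$.*

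*Proof.* Interpolation on the grid $E^d$ uses $N^d$ samples and amplifies the noise by at most $C^d$. This gives the upper bound.

For the lower bound, consider the continuous functions $g_a^M:=\max\{\log|\phi_a|,-M\}$. Suppose that for every $M\in\mathbb N$ some probability measure makes all their integrals non-negative. A weak limit point of these measures does so for all $M$ simultaneously and is admissible by monotone convergence.

Hence, for some $M$, the compact convex set of all vectors $(\int g_a^M\,\mathrm d\pi)_a$ is disjoint from $[0,\infty)^N$. Strict separation yields a probability vector $\alpha$ with

$$\sum_a\alpha_a\,g_a^M(x)\le-c\qquad\text{for all }x\in D.$$

Draw $k_1,\dots,k_d$ independently from $\alpha$. By Hoeffding's inequality, $\mathbb P(|\phi_k(x)|>\mathrm e^{-cd/2})\le\mathrm e^{-c'd}$ for every $x$, with a constant $c'>0$. Apply Lemma 2.12. ∎

**Theorem 2.14.** *Suppose that admissible measures exist and that none of them is separating.*

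(a) *If $D$ is finite or $|\phi_a|\le1$ for all $a$, then $n(d,s)$ is not bounded by a polynomial in $d$ and $s$.*

(b) *If $D$ is finite, or if $D$ is a compact interval and the $\phi_a$ are real-analytic on it with $|\phi_a|\le1$, then*

$$n(d,s)\ge d^{\,c\log s}\qquad\text{for }d\ge C\text{ and }N\le s\le N^{d^{1/4}}.$$

*Proof.* For admissible $\pi$, consider the space of linear combinations of the $\phi_a$ that vanish $\pi$-almost everywhere. Averaging two measures intersects these spaces, so a space of minimal dimension is contained in all of them. Thus some combination $\psi\ne0$ vanishes almost everywhere for every admissible measure. We scale it so that its non-zero coefficients have modulus at least one.

Let $J$ be a uniformly chosen set of $\ell$ coordinates, and put

$$p(x):=\prod_{j\in J}\psi(x_j)\prod_{j\notin J}\phi_{k_j}(x_j), \tag{2.11}$$

where the $k_j$ are drawn independently as specified below. This expansion has at most $N^\ell$ terms. For (b), we take $\ell:=\lfloor\log_Ns\rfloor$, so that $1\le\ell\le d^{1/4}$.

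*Finite $D$.* Let $D_0$ be the set where no $\phi_a$ vanishes, and let $Z:=\{x\in D_0:\psi(x)\ne0\}$. Maximizing $\pi(Z)$ over the admissible measures is a feasible linear program on $D_0$ with value zero. By duality, there is a probability vector $\alpha$ with

$$\sum_a\alpha_a\log|\phi_a|\le-c\,\mathbf 1_Z\qquad\text{on }D_0, \tag{2.12}$$

provided $Z\ne\emptyset$. If $Z=\emptyset$, let $\alpha$ be arbitrary.

Draw $k_j$ uniformly with probability $d^{-1/4}$ and from $\alpha$ otherwise. Fix $x$, and suppose that $b$ of its coordinates lie outside $D_0$ and $z$ lie in $Z$. With a large constant $C_2$, we distinguish three cases.

- Let $b\ge2d^{3/4}$. At least $d^{3/4}$ of these coordinates lie outside $J$, and each gives a zero factor with probability at least $d^{-1/4}/N$. So $\mathbb P(p(x)\ne0)\le\mathrm e^{-\sqrt d/N}$.
- Let $b<2d^{3/4}$ and $z\ge C_2d^{3/4}$. Given $J$, we have $\log|p(x)|\le C(\ell+b)+Y$, where $Y$ is the sum of $\log|\phi_{k_j}(x_j)|$ over all $j\notin J$ with $x_j\in D_0$. By (2.12), $\mathbb E\,Y\le-c(z-\ell)+Cd^{3/4}$. For large $C_2$, Hoeffding's inequality gives $\mathbb P(|p(x)|>\mathrm e^{-d^{3/4}})\le\mathrm e^{-c\sqrt d}$.
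- Otherwise $b+z\le(C_2+2)d^{3/4}$. Since $p(x)\ne0$ forces $J$ to consist of these coordinates, $\mathbb P(p(x)\ne0)\le((C_2+2)d^{-1/4})^\ell$.

For $d\ge C$, Lemma 2.12 applies with $\eta=d^{-\ell/8}$. This proves (b), and hence (a), for finite $D$.

*Functions bounded by one.* Draw the $k_j$ uniformly and put $u:=1-\frac1N\sum_a|\phi_a|^2\in[0,1]$. The point mass at a zero of $u$ is admissible, so $\psi$ vanishes there. By compactness, for each $\gamma\in(0,1)$ there is $K_\gamma\ge1$ with

$$|\psi|^2\le\gamma(1-u)+K_\gamma u\qquad\text{on }D. \tag{2.13}$$

Insert (2.13) into (2.11) and expand the product. Since $\mathbb P(J\supset H)\le(\ell/d)^{|H|}$ for each set $H$ of coordinates, we obtain

$$\mathbb E|p(x)|^2\le\sum_{|H|\le\ell}\gamma^{\ell-|H|}\Big(\frac{K_\gamma\ell}d\Big)^{|H|}\prod_{j\in H}u(x_j)\prod_{j\notin H}(1-u(x_j)).$$

For $d\ge K_\gamma\ell/\gamma$, the right-hand side is at most $\gamma^\ell$. Markov's inequality and Lemma 2.12 then give

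$$n(d,N^\ell)\ge\tfrac13\gamma^{-\ell/3}. \tag{2.14}$$

Here $d$ need only grow linearly in $\ell$, and $\gamma$ is arbitrarily small. This proves (a).

In the analytic case, $u$ does not vanish identically, because $\psi\ne0$. So $u$ has finitely many zeros, of order at most some $r\ge1$, and $|\psi|^{2r}\le Cu$. Thus (2.13) holds with $K_\gamma=C\gamma^{-r}$. For $d\ge C$, we may take $\gamma=d^{-1/(2r+2)}$ in (2.14), which proves (b). ∎

**Remark 2.15.** Suppose instead that each sample carries independent standard complex Gaussian noise, cf. [17, Section 3.4]. The required number of samples obeys the same classification, with a higher power of $d$ in the polynomial bound. For the upper bounds, average $\mathcal O(n^2\log n)$ samples at each node. In Lemma 2.12, couple the two runs sample by sample. They separate at $x$ with probability at most $\min\{1,|p(x)|\}$, so at least $1/(6\eta)$ samples are needed.

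## 3 Examples

In all examples the degree or matrix size is fixed.

**Example 3.1.** *Complex and real exponentials.* For $\mathrm e^{2\pi\mathrm iax}$, $|a|\le n$, on $[0,1]$, the Lebesgue measure is admissible and separating. This is the setting of [17]. The uniform measure has the same properties for $\mathrm e^{ax}$, $|a|\le n$, on $[-1,1]$. These real exponentials therefore have polynomial cost as well, although they are not orthogonal and their products range between $\mathrm e^{-nd}$ and $\mathrm e^{nd}$. □

**Example 3.2.** *Algebraic polynomials.* Consider the monomials $x^a$, the Chebyshev polynomials $T_a$ or the Legendre polynomials $P_a$ on $[-1,1]$, where $0\le a\le n$ and $n\ge2$. All are bounded by one, and the point mass $\delta_1$ is admissible. Each system contains the function $x$, so every admissible measure is supported on $\{-1,1\}$ and cannot be separating. Hence $n(d,s)=d^{\Theta(\log s)}$ in the range of Theorem 2.14.

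The orthonormal versions consist of $1$ and the functions $\sqrt2\,T_a$ or $\sqrt{2a+1}\,P_a$, $a\ge1$, which exceed one at $x=1$. Mixing $\delta_1$ with a small multiple of the Lebesgue measure gives a separating admissible measure. Their cost is polynomial for arbitrary supports. □

**Example 3.3.** *Real trigonometric and localized bases.* Consider the orthonormal system $1$, $\sqrt2\cos(2\pi ax)$, $\sqrt2\sin(2\pi ax)$, where $1\le a\le n$ and $n\ge2$. The product of the four functions with $a=1,2$ is $\sin(4\pi x)\sin(8\pi x)$, whose modulus is at most $4/(3\sqrt3)<1$. So no measure is admissible. The cost is exponential, although the system spans the same space as the complex exponentials. The cost is also exponential for every system containing two functions with disjoint supports. □

**Example 3.4.** *Kronecker powers of a unitary matrix.* Let $U$ be a unitary $N\times N$ matrix, $D=\{1,\dots,N\}$ and $\phi_a(x)=\sqrt N\,U_{x,a}$. Call a row *flat* if all its entries have the same modulus. By the inequality of arithmetic and geometric means, $\sum_a\log|\phi_a(x)|\le0$, with equality exactly for flat rows. The admissible measures are thus precisely those supported on the flat rows.

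Consequently, the sparse transform for $U^{\otimes d}$ has polynomial cost if all rows are flat, and exponential cost if no row is flat. In all other cases its cost is $d^{\Theta(\log s)}$ in the range of Theorem 2.14. □

**Example 3.5.** *Dependence of the exponent on the system.* Let $D=\{0,1\}$, $\phi_1=1$ and $\phi_2=\mathrm e^{\mathrm i\theta x}$ with $0<\theta<1$. Corollary 2.9 applies. The expansion $\prod_{j\le\ell}(\phi_1-\phi_2)(x_j)$ is bounded by $\theta^\ell$, so $n(\ell,2^\ell)\ge\theta^{-\ell}/3$ by Lemma 2.12. Hence the exponent in Corollary 2.9 cannot be an absolute constant. □

## 4 Conclusion

We characterized the product bases in which the identification of sparse expansions from noisy samples suffers from the curse of dimensions. For all other bases, condition (1.2) supplies anchors with which the dimension incremental method avoids it. Table 4.1 collects the bounds.

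| admissible measures | upper bound for $n(d,s)$ | lower bound for $n(d,s)$ |
|---|---|---|
| one is separating | $d\,(2s)^C\log^2(2d)$ | – |
| exist, none is separating | $(2d)^{C\log(2s)}$ | $d^{\,c\log s}$ under the assumptions of Theorem 2.14(b) |
| none | $\mathrm e^{Cd}$ | $\mathrm e^{cd}$ for $d\ge C$ |

Table 4.1: Cost of the sparse reconstruction for a fixed univariate system.

Three restrictions remain. We have not tracked the dependence of the exponents on the system, and for the Fourier basis the specialized methods [17, 13, 10] have better bounds. The guarantee for Algorithm 1 needs a lower bound on the non-zero coefficients, whereas Corollary 2.10 does not. Finally, for an infinite domain and functions not bounded by one, we have proved only the upper bound in the middle row.
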